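# WHAT A MISSING GRADE COSTS: THE SAMPLE COMPLEXITY OF ASSEMBLY PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many grades must be observed to decide which $k$ of $K$ language models to combine? We answer this question for composers that assemble an answer from $L$ subgoals. With complete grading, $O(k\log K)$ queries suffice for every $L$. Omitting any fixed fraction of the grades at random changes this sharply. If each model–subgoal cell is observed with probability $\rho<1$, the worst-case number of queries grows as $\exp(L^{\gamma(\rho)+o(1)})$ once $k\gg\log L$. The exponent is $1/3$ for $\rho\ge1/2$ and $(2-3\rho)/(4-5\rho)$ for $\rho\le1/2$. It follows from a general law, uniform over observation channels, that derives the cost of a conjunction of $L$ subgoals from a testing problem about one. If whole model runs are omitted instead, the growth is $\exp(\Theta(\min\{k,\sqrt L\}))$ at every fixed rate, while a composer that selects a member's answer still needs only $O(k\log K)$ queries. Superpolynomial lower bounds persist in a rank-two item-response model. Finally, every adaptive scheme must grade $\Omega(KkL)$ cells, so complete grading is optimal up to one logarithmic factor.

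## 1 INTRODUCTION

A system that combines language models must first choose them, and the evidence for that choice is a table of grades. Anonymous (2027) show that the right objective depends on the composer. A *selection* composer needs one member to solve the whole query. An *assembly* composer needs only that each subgoal be solved by some member. Evaluating the assembly objective takes a grade for every model, query and subgoal, and producing these grades accounts for almost all the computation in their study. Their method, CAPS, therefore observes a random fraction $\rho$ of the cells and fills in the rest with a low-rank model. They leave open the sample complexity of probing and the value of adaptivity.

Random omissions might be expected to be harmless. Unbiased estimates of every accuracy and pairwise correlation remain available. The probability that all members fail on an atomic question can even be recovered at a cost independent of the number of members (Polyanskiy et al., 2017; De et al., 2017).

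Assembly is different. A subgoal that appears unsolved may have been solved by a member whose grade is missing, and one unsolved subgoal ruins the query. We determine how this ambiguity accumulates across subgoals. Our contributions are the following.

- **The exact exponent for missing cells.** We find the growth rate of the sample complexity at every probe rate. It has a phase transition at $\rho=1/2$ and takes every value in $[1/3,1/2)$ (Theorem 1).
- **A law for arbitrary observation channels.** A one-subgoal quantity determines the logarithm of the sample complexity up to a logarithmic factor, whenever the one-subgoal problem has polynomial cost (Theorem 2).
- **A statistical separation of the composer classes.** Missing runs cost selection a constant factor and cost assembly a factor exponential in $\min\{k,\sqrt L\}$, even at rank two (Theorem 3, Propositions 4 and 5).
- **The optimal probing budget.** In the worst case, adaptivity saves at most a logarithmic factor over complete grading (Theorem 6).

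## 2 RELATED WORK

**Portfolio selection from data.** Zhang et al. (2026) select complementary proposers greedily. For atomic tasks, Neoh et al. (2026) give an $O(\epsilon^{-2}K\log\binom Kk)$ bound for complete grading, an $\Omega(K/\epsilon^2)$ lower bound at $k=1$, and instance-dependent adaptive savings. Neither work treats subgoals or randomly missing grades.

**Population recovery.** Dvir et al. (2012) introduced the problem of estimating the probability of a string from randomly erased samples. Moitra & Saks (2013) solved it in polynomial time at every fixed erasure rate. The closest results to ours are those of Polyanskiy et al. (2017) and De et al. (2017). Together they show that accuracy $\epsilon$ costs $\epsilon^{-2\max\{1,(1-\rho)/\rho\}}$ samples under erasures, up to logarithms, and that constant accuracy costs $\exp(\Theta(L^{1/3}))$ samples under bit flips on $L$ bits. These results concern a conjunction of bits. Assembly is a conjunction of disjunctions, so the channel acting on each conjunct grows with $k$. The new exponents arise from this growth.

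**Techniques.** We use the duality between two-point tests and linear estimators (Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019), moment matching (Lepski et al., 1999; Wu & Yang, 2019), and Chebyshev approximation of conjunctions (Linial & Nisan, 1990). Lemma 12(a) is the three-lines argument of Polyanskiy et al. and De et al. Lemma 12(b) adapts the former's lower bound so that it is one-sided and uses logarithmically many members. The upper bound in Theorem 3 treats a product of conjunctions as one conjunction, as in Sherstov (2018). Planted parities, used in Theorem 6, are standard in random satisfiability (Feldman et al., 2015). The main new ingredients are the two-resolution estimator in Theorem 2 and the random partition in Theorem 3.

## 3 PRELIMINARIES

**Pool and objectives.** A query is a matrix $B\in\{0,1\}^{K\times L}$ drawn from an unknown law, where $B_{m\ell}=1$ means that member $m$ solves subgoal $\ell$. The assembly and selection ceilings of $S\subseteq[K]$ are

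$$V(S)=\mathbb P[\forall\ell\ \exists m\in S: B_{m\ell}=1],\qquad V_{\rm sel}(S)=\mathbb P[\exists m\in S\ \forall\ell: B_{m\ell}=1].$$

These are $V^\dagger$ and $C$ in Anonymous (2027). We omit their anchor: it can solve nothing in our lower bounds and count as one more member in our upper bounds. The lower bounds use no prerequisites, so they also apply to their splice-capable ceiling.

**Probing designs.** The selector sees only grades, on independent queries. In the *cell design*, each entry of $B$ is revealed independently with probability $\rho$. In the *run design*, each row is. Masks are visible and independent of $B$.

A selector *succeeds* if, for every law, it returns with probability at least $2/3$ a set $S$ with $|S|\le k$ and $V(S)\ge\max_{|T|\le k}V(T)-\epsilon$. Let $n_{\rm cell}$ and $n_{\rm run}$ be the least numbers of queries that allow success. Computation is unrestricted.

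**Conventions.** We fix $\rho\in(0,1)$ and $\epsilon\in(0,1/4)$, and assume $K\ge2k$ and $L\ge2$. Positive constants $c,C$ may change from line to line and depend only on $\rho$ and $\epsilon$ unless stated otherwise. Set

$$b=\max\Big\{1,\frac{1-\rho}{\rho}\Big\},\qquad \gamma(\rho)=\frac{2b-1}{4b-1}=\begin{cases}1/3,&\rho\ge1/2,\\[2pt] \dfrac{2-3\rho}{4-5\rho},&\rho\le1/2.\end{cases}$$

## 4 THE TWO COMPOSER CLASSES HAVE DIFFERENT SAMPLE COMPLEXITIES

### 4.1 MISSING CELLS: AN EXACT EXPONENT

**Theorem 1 (Cell design).** *For all $K,k,L$,*

$$n_{\rm cell}\le \exp\big(CL^{\gamma(\rho)}\log L\big)\,k\log K .$$

*Conversely, for every $\xi>0$ there are $c_\xi,C_\xi>0$ such that, whenever $k\ge C_\xi\log L$,*

$$n_{\rm cell}\ge c_\xi\exp\big(c_\xi L^{\gamma(\rho)-\xi}\big).$$

*In particular, $\log n_{\rm cell}=L^{\gamma(\rho)+o(1)}$ if $k/\log L\to\infty$ and $K$ is polynomial in $L$.*

Losing one percent of the cells therefore gives the same exponent as losing half. Below one half the exponent rises continuously. At the rate $\rho=0.04$ used by CAPS it equals $47/95$.

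### 4.2 ONE SUBGOAL DETERMINES THE COST OF THE CONJUNCTION

Let $\mathcal X$ be a finite set of at least two states, one of which is the *failure state* $0$. Let $\mathcal E$ be a known channel from $\mathcal X$ to a finite set. A vector $x\in\mathcal X^L$ is drawn from an arbitrary law $\mu$, and its coordinates pass independently through $\mathcal E$. The target is

$$v(\mu)=\mu(x_\ell\ne0\text{ for all }\ell).$$

For a fixed portfolio, $\mathcal X=\{0,1\}^k$ and $v(\mu)=V(S)$. The channel may describe missing grades, grader errors, or both.

For $0<\delta\le1/2$, a *$\delta$-pair* consists of a probability law $Q$ and a signed measure $\nu$ of total mass zero, with $|\nu|\le Q$ and $Q(0)=\nu(0)=\delta$. Thus $Q-\nu$ is a law that never fails, and $Q+\nu$ fails with probability $2\delta$. The *divergence* of the pair is

$$\sum_y \frac{(\mathcal E\nu)(y)^2}{(\mathcal EQ)(y)}\in[0,1],\qquad\text{with }0/0=0.$$

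Let $\chi(\delta)$ be the least divergence of a $\delta$-pair, and define

$$\omega(\delta)=\frac{\delta}{\chi(\delta)},\qquad D_*=\sup_{0<\delta\le1/2}\min\big\{\sqrt{L\delta},\ \omega(\delta)\big\}.$$

Informally, $\omega(\delta)$ counts the failures that must occur before a failure rate of order $\delta$ can be detected.

**Theorem 2 (One-subgoal law).** *Let $n_{\mathcal E}$ be the least number of samples from which $v(\mu)$ can be estimated within $\epsilon$, with probability $2/3$, for every $\mu$. Then*

$$c\,e^{cD_*}\ \le\ n_{\mathcal E}\ \le\ \Big(4L\,\omega\big(\tfrac{\epsilon}{16L}\big)\Big)^{CD_*},$$

*where $c$ and $C$ depend only on $\epsilon$, and not on $\mathcal X$ or $\mathcal E$.*

If $\chi(\delta)\asymp\delta^a$, then $D_*\asymp L^{(a-1)/(2a-1)}$. Erasing a single bit has $a=1$, and flipping it has $a=2$. These give the two known exponents, $0$ and $1/3$. The cell design has $a=2b$ in the limit of many members.

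The estimator works at two resolutions. A coarse test with low variance is applied to every subgoal, and it suppresses queries with far more than $D_*^2$ failures. A polynomial of degree $O(D_*)$ in accurate tests then separates zero failures from a few. Each term of the estimator pays the large variance of the accurate test only $O(D_*)$ times.

### 4.3 MISSING RUNS SEPARATE ASSEMBLY FROM SELECTION

**Theorem 3 (Run design).** *For every fixed $\rho\in(0,1)$,*

$$c\exp\big(c\min\{k,\sqrt L\}\big)\ \le\ n_{\rm run}\ \le\ \exp\big(C\min\{k,\sqrt L\}\big)\,k\log K .$$

A simple selector scores each portfolio only on queries where all its members were run, at an overhead of $\rho^{-k}$. For $k\le\sqrt L$, no method improves on this by more than a constant in the exponent. In the hard instance, members solve disjoint blocks of subgoals with random sizes. The sizes of the unseen blocks conceal whether anything is left over.

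**Proposition 4 (Selection does not pay for $L$).** *With $V_{\rm sel}$ in place of $V$, it suffices to use $Ck\log K$ queries in the run design, and $\exp(Ck^{\gamma(\rho)}\log 2k)\,k\log K$ queries in the cell design.*

### 4.4 LOW RANK DOES NOT RESTORE POLYNOMIAL COST

In the item-response model fitted by CAPS, cells are independent given the query's item parameters $(v_\ell,b_\ell)_{\ell\le L}$. Their success probabilities are $\operatorname{sigmoid}(\langle u_m,v_\ell\rangle+a_m+b_\ell)$.

**Proposition 5 (Rank two).** *Restrict the law to this model, with suitable known $u_m\in\mathbb R^2$, $a_m=0$, and an unknown distribution of item parameters. The lower bound of Theorem 3 still holds. In addition, $n_{\rm cell}\ge c\exp(cL^{1/3})$ whenever $k\ge C\log L$.*

A polynomial guarantee for sparse probing therefore needs an assumption beyond low rank and local independence.

## 5 COMPLETE GRADING IS NEARLY OPTIMAL

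Now give the selector an unlimited supply of queries and let it choose each cell after seeing all earlier grades. Let $N_{\rm ad}$ be the least worst-case number of cells that allows success.

**Theorem 6 (Adaptive probing).** *If $k$ and $L$ exceed an absolute constant and $K\ge24k$, then*

$$c\,KkL\ \le\ N_{\rm ad}\ \le\ C\,KkL\log(K/k).$$

*The upper bound is attained by grading every cell of $Ck\log(K/k)$ queries.*

## 6 CONCLUSIONS AND FUTURE WORK

For assembly, a probing budget is best spent, in the worst case, on grading few queries completely. Adaptivity saves at most a logarithmic factor, and random omissions cost a stretched-exponential one.

The results have three limitations. They are asymptotic worst-case statements with large constants, so they do not predict performance on a particular benchmark. The upper bounds search over all portfolios. Proposition 5 uses item parameters of large norm. It remains open to remove the $o(1)$ from Theorem 1 and the logarithm from Theorem 6, and to find the rates under bounded item parameters.

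## A DEFERRED STATEMENTS

Write $e_x$ for the point mass at $x$, $|z|$ for Hamming weight, and TV for total variation distance. Let $T_d$ be the Chebyshev polynomial of degree $d$. We use the Markov brothers' inequality: if a polynomial of degree at most $d$ is bounded by $1$ on an interval of length $N$, its $j$th derivative is bounded there by $(2/N)^jT_d^{(j)}(1)$. Recall that $T_d'(1)=d^2$. Put $\eta_0=(1-4\epsilon)/4$.

**Lemma 7 (Estimation and selection).** *In either design, the following hold.*

*(a) Suppose that each $S$ of size $k$ has a statistic of one masked query with bias at most $\epsilon/4$ for $V(S)$ and second moment at most $M$, under every law. Then $CMk\log K$ queries suffice. The same holds for $V_{\rm sel}$.*

*(b) Let $\mu_0,\mu_1$ be laws on $k'\times L'$ matrices, with $k'\le k$ and $L'<L$. Let $v_\sigma$ be the probability under $\mu_\sigma$ that no column is zero. If $v_1-v_0>4\epsilon$ and the masked laws are within $\tau$ in TV, then success requires at least $1/(3\tau)$ queries.*

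**Lemma 8 (Chebyshev approximation).** *Let $0<\eta<1$, $N\ge4/\eta$ and $d=\lceil\sqrt{N/\eta}\rceil$. There is a polynomial $p$ with $p(0)=1$, $|p|\le\eta$ on $[1,N]$, and $|p(t)|\le\eta e^{2dt/N}$ for $t\ge N$. On $\{0,1\}^L$ it has an expansion*

$$p(|z|)=\sum_{|I|\le d}c_I\prod_{\ell\in I}z_\ell,\qquad \sum_I|c_I|\le(2+4L/N)^d .$$

**Lemma 9 (Matched moments).** *There is an integer $A\ge1/\eta_0$, depending only on $\epsilon$, with the following property. For every integer $D\ge1$, there are probability laws $\lambda_0,\lambda_1$ on $[0,AD^2]$ with equal moments up to order $D$ and*

$$\int e^{-u}\,d\lambda_1-\int e^{-u}\,d\lambda_0\ge1-\eta_0.$$

**Lemma 10 (One-subgoal test).** *The function $\omega$ is nonincreasing and at least $1/2$. If $\omega=\omega(\delta)$ is finite, there is a function $\psi$ of the channel output, with $|\psi|\le4\omega$, whose mean $h(x)=\mathbb E_x\psi$ satisfies*

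$$h(0)=1,\quad \operatorname{Var}_0\psi\le4\omega,\qquad 0\le h(x)\le2\delta,\quad \operatorname{Var}_x\psi\le8\delta\omega\quad(x\ne0).$$

**Lemma 11 (Amplification).** *Let $(Q,\nu)$ be a $\delta$-pair with divergence $\chi$. Let $D\ge1$ be an integer with $AD^2\le L\delta$ and $4eL\chi\le D+1$. There are laws $\mu_0,\mu_1$ on $(\operatorname{supp}Q)^L$ with $v(\mu_1)-v(\mu_0)>4\epsilon$ whose observed laws are within $2^{-D}$ in TV.*

**Lemma 12 (Erasures).** *Let $\mathcal E$ reveal each bit of $x\in\{0,1\}^k$ independently with probability $\rho$.*

*(a) For all $k$ and $\delta$, we have $\chi(\delta)\ge\delta^{2b}$.*

*(b) For each $\beta\in(1/2,b)$ there are $k_0$ and $\delta_0\in(0,1/2]$ such that $\chi(\delta_0^t)\le\delta_0^{2\beta t}$ for all integers $t\ge1$ and $k\ge k_0t$.*

## B PROOFS

### B.1 PROOF OF LEMMA 7

(a) With $CMk\log K$ queries, the median of means estimates each statistic's expectation within $\epsilon/4$, except with probability $K^{-k}/3$. By a union bound, with probability $2/3$ all values of size-$k$ portfolios are estimated within $\epsilon/2$. Return the portfolio with the largest estimate. Smaller portfolios can be ignored because both objectives are monotone.

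(b) Take disjoint teams $U_0,U_1$ of $k$ members each. In world $\sigma\in\{0,1\}$, a query first chooses $\theta\in\{0,1\}$ uniformly. The first $k'$ members of $U_\theta$ receive their grades on the first $L'$ subgoals from $\mu_1$ if $\theta=\sigma$, and from $\mu_0$ otherwise. One independent uniform member of $U_\theta$ solves all remaining subgoals. Every other entry is zero.

For $|S|\le k$, put $s_\theta=|S\cap U_\theta|/k$. In world $\sigma$,

$$V(U_\sigma)=v_1/2,\qquad V(S)\le(s_\sigma v_1+s_{1-\sigma}v_0)/2 .$$

If $s_\sigma\le1/2$, the loss is at least $(v_1-v_0)/4>\epsilon$. A successful selector therefore identifies $\sigma$ with probability $2/3$. The two worlds are within $\tau$ in TV on one masked query, so $n\tau\ge1/3$. □

### B.2 PROOF OF LEMMA 8

Take

$$p(t)=\frac{T_d(1+2(1-t)/N)}{T_d(1+2/N)}.$$

By convexity, the denominator is at least $1+2d^2/N\ge1/\eta$. This gives the bound on $[1,N]$. Since $|T_d(y)|\le(2\max\{1,|y|\})^d$, for $t\ge N$ we have $|p(t)|\le\eta(4t/N)^d\le\eta e^{2dt/N}$.

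For $|I|=j$, the coefficient $c_I$ is the $j$th forward difference of $p$ at zero. It equals $p^{(j)}$ at some point of $[0,d]\subseteq[0,N]$. As $|p|\le1$ on $[0,N]$, the Markov brothers' inequality gives

$$\sum_I|c_I|\le\sum_j\frac{(2L/N)^j}{j!}T_d^{(j)}(1)=T_d(1+2L/N)\le(2+4L/N)^d .\qquad\square$$

### B.3 PROOF OF LEMMA 9

Let $u_0=\log(2/\eta_0)$ and take an integer $A>6u_0/\eta_0$. Suppose a polynomial $q$ of degree at most $D$ approximates $e^{-u}$ within $(1-\eta_0)/2$ on $[0,AD^2]$. Then $q(0)-q(u_0)\ge\eta_0/2$. Also $|q|\le3/2$, so $|q'|\le3/A$. Hence $\eta_0/2\le3u_0/A$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure of total absolute mass one annihilates these polynomials and integrates $e^{-u}$ to at least $(1-\eta_0)/2$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\lambda_1$ and $\lambda_0$. □

### B.4 PROOF OF LEMMA 10

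Let $(Q,\nu)$ be a $\delta$-pair, $x\ne0$ and $0<t<1$. Then $(tQ+(1-t)e_x,\,t\nu)$ is a $t\delta$-pair with at most $t$ times the divergence. So $\omega$ is nonincreasing, and $\omega\ge\omega(1/2)\ge1/2$.

The divergence of a pair equals

$$\max_{|g|\le1}\ \sum_y\big[2(\mathcal E\nu)(y)g(y)-(\mathcal EQ)(y)g(y)^2\big].$$

The sum is linear in the pair and concave in $g$, and both range over compact convex sets. By the minimax theorem, one function $g$ makes the sum at least $\chi(\delta)$ for every $\delta$-pair.

Write $m_x=\mathbb E_xg$ and $s_x=\mathbb E_xg^2$. Let $x_-$ minimize $m_x$ over $x\ne0$, and put $\Gamma=m_0-m_{x_-}$. For any $x\ne0$, use the pair with $Q-\nu=e_x$ and $Q+\nu=2\delta e_0+(1-2\delta)e_{x_-}$. Dropping one nonnegative term gives

$$2\delta\Gamma\ \ge\ \chi(\delta)+(m_x-m_{x_-})+\delta s_0+s_x/2 .$$

Every term on the right is nonnegative. Hence

$$\Gamma\ge\frac1{2\omega},\qquad m_x-m_{x_-}\le2\delta\Gamma,\qquad s_0\le2\Gamma,\qquad s_x\le4\delta\Gamma.$$

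The function $\psi=(g-m_{x_-})/\Gamma$ has all the stated properties. □

### B.5 PROOF OF LEMMA 11

Under $\mu_\sigma$, draw $u\sim\lambda_\sigma$ and set $\zeta=u/(L\delta)-1\in[-1,0]$. Then draw the $L$ coordinates independently from $Q+\zeta\nu$. Each fails with probability $u/L$. For $0\le u\le L$,

$$0\le e^{-u}-(1-u/L)^L\le u^2e^{-u}/L\le1/L.$$

Since $L\ge2A$, we obtain $v(\mu_1)-v(\mu_0)\ge1-2\eta_0>4\epsilon$.

Let $g=\mathcal E\nu/\mathcal EQ$. Under $\mathcal EQ$ it has mean zero and second moment $\chi$. Given $u$, the observation has density $\prod_\ell(1+\zeta g(y_\ell))$ with respect to $(\mathcal EQ)^{\otimes L}$. Expand this in the orthogonal functions $\prod_{\ell\in I}g(y_\ell)$. The terms with $|I|\le D$ agree in the two mixtures. The squared $L^2$ distance between the densities is therefore at most

$$4\sum_{j>D}\binom Lj\chi^j\le4\sum_{j>D}(eL\chi/j)^j\le4\sum_{j>D}4^{-j}=\tfrac43\,4^{-D}.$$

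Cauchy–Schwarz gives the TV bound. □

### B.6 PROOF OF THEOREM 2

**Lower bound.** Choose $\delta_1$ with $\sqrt{L\delta_1}\ge D_*/2$ and $\omega(\delta_1)\ge D_*/2$. Set

$$\delta=\frac{D_*^2}{64e^2AL}\le\delta_1,\qquad D=\Big\lfloor\frac{D_*}{8eA}\Big\rfloor .$$

Then $AD^2\le L\delta$. Monotonicity of $\omega$ gives $\chi(\delta)\le2\delta/D_*$, so $4eL\chi(\delta)\le D_*/(8eA)\le D+1$. If $D\ge1$, an accurate estimator distinguishes the two laws of Lemma 11, and $n_{\mathcal E}\ge2^D/3$. If $D=0$, this inequality is trivial.

**Upper bound: the two tests.** Now set

$$\eta=\frac\epsilon{16},\quad D=4D_*\ge2,\quad J=\frac{512D}\eta,\quad N=2JD,\quad \delta=\frac{D^2}L,\quad\delta'=\frac\eta L .$$

Take $p$ from Lemma 8. Its degree is $d=\lceil32D/\eta\rceil\le J/8$. We may assume that $\omega'=\omega(\delta')$ is finite. Let $\psi'$ and $h'$ be the test of Lemma 10 at level $\delta'$ and its mean.

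If $\delta\le1/2$, let $\psi$ and $h$ be the test at level $\delta$ and its mean. Here $\sqrt{L\delta}>D_*$, so $\omega(\delta)\le D_*=D/4$. If $\delta>1/2$, take $\psi\equiv1$. In both cases,

$$h(0)=1,\quad\operatorname{Var}_0\psi\le D,\qquad 0\le h(x)\le\min\{1,2\delta\},\quad\operatorname{Var}_x\psi\le2\delta D\quad(x\ne0).$$

**An approximation to the target.** Fix $x\in\mathcal X^L$ and put $q=(2\delta'+(1-2\delta')h)/D$. Introduce pairs of bits $(z_\ell,w_\ell)$, independent across $\ell$, with

$$\mathbb P[z_\ell=1]=h'(x_\ell),\qquad\mathbb P[w_\ell=1]=q(x_\ell),\qquad\mathbb P[z_\ell=w_\ell=1]=h'(x_\ell)/D .$$

Such pairs exist. At the failure state, $h'=1$ and $q=1/D$. At every other state, $h'/D\le q\le1/2$ and $h'\le1/2$. Define

$$F(x)=\mathbb E\big[\,p(|z|)\,\mathbb 1\{|w|\le J\}\big].$$

Condition on a value of $z$ with $|z|=j\ge1$. If $j\le N$, the integrand has absolute value at most $\eta$. If $j>N$, then $|w|$ dominates $\operatorname{Bin}(j,1/D)$, whose mean exceeds $2J$. By the Chernoff bound, the conditional expectation has absolute value at most

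$$\eta e^{2dj/N}e^{-j/(8D)}\le\eta.$$

Thus $F(x)$ is within $\eta$ of $\mathbb P[z=0,\ |w|\le J]$.

This probability is zero if some coordinate of $x$ fails. If none fails, then $\mathbb P[z\ne0]\le2\eta$ and $\mathbb E|w|\le(2\eta+2D^2)/D\le3D$. By Markov's inequality, the probability is then at least $1-3\eta$. Therefore

$$\big|F(x)-\mathbb 1\{x_\ell\ne0\ \forall\ell\}\big|\le4\eta=\epsilon/4 .$$

**An unbiased estimator of $F$.** Expanding $p$ and summing over the values of $w$ gives

$$F(x)=\sum_{|I|\le d}c_I\sum_{\substack{a\in\{0,1\}^L\\|a|\le J}}\ \prod_{\ell\in I}\mathbb P[z_\ell=1,\,w_\ell=a_\ell]\ \prod_{\ell\notin I}\mathbb P[w_\ell=a_\ell].$$

The factors with $\ell\in I$ are $h'/D$ or $(1-1/D)h'$. The others are $q$ or $1-q$. Replace $h'(x_\ell)$ by $\psi'(Y_\ell)$ and $h(x_\ell)$ by $\psi(Y_\ell)$, where $Y_\ell$ is the channel output. Each product has one factor per coordinate, so the resulting statistic $\widehat F$ has mean $F(x)$ given $x$.

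A factor with $\ell\in I$ is bounded by $4\omega'$. A factor with $\ell\notin I$ and $x_\ell=0$ has mean in $[0,1-1/D]$ and variance at most $1/D$, so its second moment is at most $1$. Every other factor has second moment at most $1+2\delta/D=1+2D/L$. By the triangle inequality,

$$\big(\mathbb E[\widehat F^2\mid x]\big)^{1/2}\le(2+4L/N)^d(L+1)^J(4\omega')^de^{D}\le(4L\omega')^{CD_*}.$$

Averaging $\widehat F$ over samples and applying Chebyshev's inequality completes the proof. □

### B.7 PROOF OF LEMMA 12

(a) Take a $\delta$-pair with divergence $\chi$, and let $G(z)=\sum_x\nu(x)z^{|x|}$. Then $G(0)=\delta$ and $|G|\le1$ on the unit disc. The function $G(1-\rho+\rho z)$ is the generating function of the number of observed ones under $\mathcal E\nu$. Hence $|G|\le\|\mathcal E\nu\|_1\le\sqrt\chi$ on the disc with centre $1-\rho$ and radius $\rho$.

If $\rho\ge1/2$, this disc contains zero, so $\delta\le\sqrt\chi$. Otherwise, $z\mapsto(1+z)/(1-z)$ sends the two boundary circles to the vertical lines with real parts $0$ and $b$, and sends zero to $1$. Hadamard's three-lines theorem gives $\delta\le\chi^{1/(2b)}$.

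(b) We first build a $\delta_0$-pair on the nonnegative integers whose divergence is strictly below $\delta_0^{2\beta}$ for the thinning channel $\mathcal T:j\mapsto\operatorname{Bin}(j,\rho)$.

*The case $\rho\ge1/2$.* Take $Q=\delta_0e_0+(1-\delta_0)e_1$ and $\nu=\delta_0(e_0-e_1)$. The divergence is $O(\delta_0^2)$. Since $\beta<1$, a small $\delta_0$ suffices.

*The case $\rho<1/2$.* For $r\in(0,1)$ and $\lambda>0$, put

$$G(z)=\exp\Big(-\lambda\frac{1+z}{1-z}\Big),\qquad \kappa=\frac{1-r}4,\qquad \delta_0=\kappa e^{-\lambda}.$$

Define

$$\sum_j\nu(j)z^j=\kappa(1-z)G(rz),\qquad Q(0)=\delta_0,\quad Q(j)=(1-\delta_0)(1-r)r^{j-1}\quad (j\ge1).$$

Since $|G|\le1$ on the open unit disc, its Taylor coefficients are bounded by $1$. So $|\nu(j)|\le2\kappa r^{j-1}\le Q(j)$ for $j\ge1$. Also $\nu(0)=\delta_0$ and $\nu$ has total mass zero. Thus $(Q,\nu)$ is a $\delta_0$-pair.

Let $s=\rho r/(1-r+\rho r)$. Summing the negative binomial series gives $(\mathcal TQ)(y)\ge2\kappa(1-\rho)s^y$ for all $y\ge0$. The generating function of $\mathcal T\nu$ is

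$$H(z)=\kappa\rho(1-z)\,G\big(r(1-\rho+\rho z)\big).$$

It is analytic for $|z|<1/s$, because $r(1-\rho+\rho/s)=1$. By Parseval's identity, the divergence is at most

$$\frac{1}{2\kappa(1-\rho)}\max_{|z|=s^{-1/2}}|H(z)|^2.$$

On this circle, $\zeta=r(1-\rho+\rho z)$ traces a circle inside the unit disc, centred on the real axis. The real part of $(1+\zeta)/(1-\zeta)$ is least at its leftmost point, $r(1-\rho-\rho s^{-1/2})$. Call this least value $b_r$. The divergence is then at most $C_re^{-2\lambda b_r}$, with $C_r$ independent of $\lambda$.

As $r\to1$, the leftmost point tends to $1-2\rho$, so $b_r\to b$. Fix $r$ with $b_r>\beta$, and then take $\lambda$ large.

*Passing to finitely many members.* Map a count $j$ to a uniform vector of weight $\min\{j,k_0\}$ in $\{0,1\}^{k_0}$. This gives a $\delta_0$-pair. Given the mask, the number of observed ones is a sufficient statistic, with a hypergeometric law for each $j$.

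As $k_0\to\infty$, the revealed fraction tends to $\rho$ in probability, and this law tends to $\operatorname{Bin}(j,\rho)$. By dominated convergence, the images of $\nu$ and $Q$ tend in $\ell^1$ to $\mathcal T\nu$ and $\mathcal TQ$, in probability over the mask. The function $(a,q)\mapsto a^2/q$ is Lipschitz on the cone $|a|\le q$, and divergences are bounded by $1$. So the divergence converges, and some finite $k_0$ makes it at most $\delta_0^{2\beta}$.

Finally, $(Q^{\otimes t},\nu^{\otimes t})$ is a $\delta_0^t$-pair, and divergence is multiplicative under tensor products. Padding with zero coordinates changes nothing. □

### B.8 PROOF OF THEOREM 1

Lemma 12(a) gives $\omega(\delta)\le\delta^{1-2b}$. The functions $\sqrt{L\delta}$ and $\delta^{1-2b}$ cross at $\delta=L^{-1/(4b-1)}$, so $D_*\le L^{\gamma(\rho)}$. Also $\omega(\epsilon/(16L))$ is polynomial in $L$. Applying Lemma 7(a) to the statistic $\widehat F$ of B.6 proves the upper bound.

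For the lower bound, choose $\beta\in(1/2,b)$ with $(2\beta-1)/(4\beta-1)\ge\gamma(\rho)-\xi$. Put $L'=L-1$, and let $t\ge1$ be the least integer with $\delta_0^t\le L'^{-1/(4\beta-1)}$. Then $k_0t\le C_\xi\log L\le k$. Lemma 12(b) at $\delta=\delta_0^t$ shows that, for $L'$ subgoals,

$$D_*\ge\min\{\sqrt{L'\delta},\ \delta^{1-2\beta}\}\ge\sqrt{\delta_0}\,L'^{(2\beta-1)/(4\beta-1)} .$$

For large $L$, apply Lemma 7(b) to the two laws from the lower bound in B.6. Bounded $L$ is absorbed in $c_\xi$, since at least one query is always needed. □

### B.9 PROOF OF THEOREM 3

**Upper bound.** The statistic $\rho^{-k}\mathbb 1\{S\text{ is fully observed and covers every subgoal}\}$ is unbiased and has second moment at most $\rho^{-k}$.

For the bound in $L$, apply Lemma 8 with $\eta=\epsilon/8$ and $N=\max\{L,4/\eta\}$. Then $\sum|c_I|\le\Lambda:=6^d=e^{O(\sqrt L)}$. Let $z_\ell$ indicate that $S$ misses subgoal $\ell$. For $I\subseteq[L]$, let $x^I\in\{0,1\}^S$ record which members solve some subgoal in $I$. Then $\prod_{\ell\in I}z_\ell=\mathbb 1\{x^I=0\}$. The run design reveals $x^I$ through the channel of Lemma 12. Call the output $Y^I$.

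Take the test $\psi$ of Lemma 10 at level $\delta=\eta/(2\Lambda)$. The statistic $\sum_Ic_I\psi(Y^I)$ has bias at most $\eta+2\delta\Lambda=\epsilon/4$. It is bounded by $4\Lambda\delta^{1-2b}=e^{O(\sqrt L)}$. Apply Lemma 7(a) to the better of the two statistics.

**Lower bound: the construction.** Let

$$D=\min\big\{k,\ \lfloor\sqrt{L/(35A)}\rfloor\big\},\qquad R=35AD.$$

We may assume that $D$ is large. Let $a_1,\dots,a_D$ be independent and uniform on $\{0,\dots,R-1\}$, with sum $\Sigma$. Let $L'<L$ be a most likely value of $\Sigma$, and put $p_*=\mathbb P[\Sigma=L']\ge1/(DR)$. Independently, let $W_\sigma$ be Poisson with a random mean drawn from $\lambda_\sigma$.

To sample from $\mu_\sigma$, condition on $\Sigma+W_\sigma=L'$. Then give the $D$ members uniformly random disjoint subsets of $[L']$ with sizes $a_1,\dots,a_D$. Exactly $W_\sigma$ subgoals remain unsolved.

**A Fourier estimate.** Taylor's theorem and the matched moments give

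$$\big|\mathbb Ee^{i\theta W_1}-\mathbb Ee^{i\theta W_0}\big|=\Big|\int e^{u(e^{i\theta}-1)}\,d(\lambda_1-\lambda_0)\Big|\le\frac{2(AD^2|\theta|)^D}{D!}.$$

Here we used that $u(e^{i\theta}-1)$ has nonpositive real part. The bound is at most $2^{1-D}$ when $|\theta|\le1/(2eAD)$. For the remaining $\theta\in[-\pi,\pi]$,

$$|\mathbb Ee^{i\theta a_1}|\le\frac{\pi}{R|\theta|}\le\frac12.$$

Let $\Sigma_j$ be the sum of any $j\le D$ of the sizes. Fourier inversion shows that, for every integer $t$,

$$\big|\mathbb P[\Sigma_j+W_1=t]-\mathbb P[\Sigma_j+W_0=t]\big|\le2^{1-j}.\tag{1}$$

**The values differ.** Put $Z_\sigma=\mathbb P[\Sigma+W_\sigma=L']\le p_*$. Then $v_\sigma=p_*\mathbb P[W_\sigma=0]/Z_\sigma$. Lemma 9 gives $\mathbb P[W_1=0]\ge1-\eta_0$ and $\mathbb P[W_0=0]\le\eta_0$. Hence $Z_1\ge3p_*/4$, and (1) gives $Z_0\ge p_*/2$ for large $D$. It follows that $v_1-v_0\ge1-3\eta_0>4\epsilon$.

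**The observations are close.** Fix a mask that hides $j$ members. Given their sizes, the visible rows are uniformly random disjoint subsets under both laws. So only the visible sizes matter.

Relative to their unconditioned law, these sizes have density $r_\sigma/Z_\sigma$. Here $r_\sigma$ is the probability that $\Sigma_j+W_\sigma$ equals $L'$ minus their sum. By (1), both $|r_1-r_0|$ and $|Z_1-Z_0|$ are at most $2^{1-j}$. The TV distance is therefore at most $2^{1-j}/Z_1\le3DR\,2^{-j}$.

Averaging over the mask gives

$$\tau\le3DR\Big(\frac{1+\rho}2\Big)^D\le Ce^{-cD}.$$

Lemma 7(b) completes the proof. □

### B.10 PROOF OF PROPOSITION 4

In the run design, the vector recording which members of $S$ solve the whole query passes through the channel of Lemma 12. Apply Lemma 7(a) to $1-\psi$, where $\psi$ is the test at level $\epsilon/8$.

In the cell design, $1-V_{\rm sel}(S)$ is the probability that each of the $k$ complemented rows is nonzero. The upper bound in B.8 applies with rows and columns exchanged. □

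### B.11 PROOF OF PROPOSITION 5

We first show that both lower bounds hold for laws in which every subgoal has at most one solver. The constructions in B.1 and B.9 have this property.

For the cell design, let $U$ be uniform on the vectors of weight one. Take $Q=\delta e_0+(1-\delta)U$ and $\nu=\delta(e_0-U)$. Given a mask that reveals a fraction $f$ of the bits, the divergence is

$$\frac{\delta^2f^2}{1-(1-\delta)f}+\frac{\delta^2f}{1-\delta}.$$

This is at most $C\delta^2$ if $f\le(1+\rho)/2$, and at most $1$ always. By Hoeffding's inequality, the overall divergence is at most $C\delta^2+e^{-ck}$.

Take $\delta=aL^{-1/3}$ for a sufficiently small constant $a$. For large $L$ and $k\ge C\log L$, Lemma 11 applies to $L-1$ subgoals with $D=\lfloor\sqrt{(L-1)\delta/A}\rfloor\ge cL^{1/3}$. Lemma 7(b) gives the claimed bound.

To embed these laws, choose distinct unit vectors $u_m\in\mathbb R^2$ and a number $\kappa$ with $\max_{m\ne m'}\langle u_m,u_{m'}\rangle<\kappa<1$. Represent a subgoal with solver $m$ by $(v_\ell,b_\ell)=(tu_m,-t\kappa)$, and an unsolved subgoal by $(0,-t)$. As $t\to\infty$, the resulting laws converge in TV to the two worlds of B.1. The strict gap in value persists for large $t$, and the TV bound at most doubles. □

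### B.12 PROOF OF THEOREM 6

The upper bound follows from Hoeffding's inequality and a union bound over the $\binom Kk$ portfolios.

**The construction.** Form $G=\lfloor K/(2k)\rfloor\ge12$ groups. Group $g$ has members $(g,i,s)$, with *role* $i\in[k]$ and *sign* $s\in\{0,1\}$. Any other members solve nothing. Put $p=2^{16}/L$, and assume $p\le1/10$ and $k\ge20$.

For each query, subgoal and group, independently draw a *block* that specifies the solvers in that group:

- With probability $1-p$, choose one uniform role. Both of its members solve the subgoal.
- With probability $p$, the block is a *clause*. Choose a uniform set of six roles and a sign $s_i$ for each. The six members $(g,i,s_i)$ solve the subgoal.

In the null world all signs are uniform. In world $(g,x)$, where $x\in\{0,1\}^k$, the signs of each clause in group $g$ are conditioned to agree with $x$ an odd number of times. The portfolio $\{(g,i,x_i):i\in[k]\}$ then has value $1$.

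**A good portfolio identifies the group.** In world $(g,x)$, suppose that $|S|\le k$ and that $S$ has at most $k/2$ members in group $g$. Consider one subgoal.

If a group contributes $yk\le k/2$ members to $S$, they all miss the subgoal with probability at least

$$1-(1+5p)y\ge1-3y/2\ge16^{-y}.$$

All such groups together miss it with probability at least $1/16$.

At most one group contributes more, and its signs are uniform. If $S$ omits at least a quarter of that group's roles, the group misses with probability at least $(1-p)/4$. Otherwise, since $|S|\le k$, fewer than a quarter of its roles have both members in $S$. A clause avoids these roles with probability at least $2^{-6}$, and its signs then avoid $S$ with probability at least $2^{-6}$. In both cases the group misses with probability at least $2^{-12}p$.

Thus $V(S)\le(1-2^{-16}p)^L\le1/e$. A successful selector must therefore take more than $k/2$ members from group $g$. Call this event $M_g$.

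**Few probes reveal only independent parities.** Strengthen each probe as follows. If the probed role occurs in the block, the whole block is revealed. Otherwise the selector learns that the role is absent. We may assume that no probe is redundant.

Work in the null world and condition on the history. Suppose the next probe tests role $i$ in an unrevealed block with $r$ untested roles. Each six-set of these roles is the block's clause with probability at most

$$\frac{p/\binom k6}{(1-p)r/k}\le\frac{Cp}{rk^5}.$$

Let $X$ be a set of at most $m$ roles, where $1\le m\le k$, and let $0\le a\le6$. At most $rk^4(m/k)^{a-2}$ of these six-sets contain $i$ and have at least $a$ roles in $X$. For $a\ge2$, choose $a-2$ of the other five roles from $X$, one from the untested roles, and the rest freely. For $a<2$, the count $rk^4$ suffices. The probe therefore reveals such a clause with probability at most

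$$(Cp/k)(m/k)^{a-2}.\tag{2}$$

Call the clauses revealed in a group *dependent* if their role vectors are linearly dependent over $\mathbb F_2$. In that case, some $j\ge1$ of them use at most $3j$ roles in total. Order these clauses by time, and let $a_t$ count the roles of the $t$th that occur in earlier ones. Then $\sum_ta_t\ge3j$.

Apply (2) successively with $m=\min\{6j,k\}$. Take a union bound over the probe indices and over $(a_t)$. The first $N_0$ probes of a group reveal dependent clauses with probability at most

$$\sum_{j\ge1}\binom{N_0}j\,7^j\Big(\frac{Cp}k\Big)^j\Big(\frac{6j}k\Big)^j\le\sum_{j\ge1}\Big(\frac{C'pN_0}{k^2}\Big)^j\le\frac1{12},$$

where $N_0=\lfloor ck^2/p\rfloor$ and $c$ is small enough.

**Comparing the worlds.** Suppose a successful selector uses at most $N$ probes, of which $N_g$ go to group $g$. The events $M_g$ are disjoint. Hence some $g$ satisfies, in the null world,

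$$\mathbb E N_g/N+\mathbb P[M_g]\le2/G\le1/6.$$

Now choose $x$ uniformly and consider world $(g,x)$. Linearly independent parities of $x$ are independent uniform bits. So every transcript without dependent clauses in group $g$ has the same probability as in the null world. Success implies, with all probabilities taken in the null world,

$$\frac23\le\mathbb P[M_g]+\frac1{12}+\mathbb P[N_g>N_0]\le\frac14+\frac{2N}{G(N_0+1)} .$$

Therefore $N\ge cGk^2/p\ge c'KkL$. □
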